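\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}

\title{The exact oracle property in sparse sufficient dimension reduction
at the optimal signal strength under four moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zou and Cook proved that five standard dimension reduction methods,
PCA, PFC, SIR, SAVE and DR, can be combined with variable selection at no
asymptotic cost when the number $p$ of predictors is fixed. They asked what
happens when $p$ exceeds the sample size $n$. We construct one selection rule
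for all five methods that returns the oracle estimator with probability at
least $1-\alpha$ whenever $n\beta^2\geq Cd\log(p/\alpha)$. Here $d$ is the
dimension of the target subspace and $\beta$ is the smallest norm of a nonzero
row of its basis. The predictors need only four moments. Their covariance
matrix must be well conditioned, but no sparsity or irrepresentability is
required of it, and the number of relevant predictors may be of order
$n/\log p$. For fixed $d$ the signal condition is optimal up to a constant for
each method, and the number of moments cannot be lowered in general. We also
show that the original penalized estimator can fail within this range, even
with $p<n$. The main tool is a recursive median of means that estimates
bilinear forms of an eigenprojection with sub-Gaussian error of order
$n^{-1/2}$. The rule uses exhaustive search and does not run in polynomial
time.
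\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a response $y$ and a
predictor vector $x\in\R^p$. Sufficient dimension reduction looks for the
central subspace $\mathcal S_{y|x}$, the smallest subspace onto which $x$ can
be projected without changing the conditional law of $y$ [Cook (1998)]. Its
best known estimators include sliced inverse regression [SIR; Li (1991)],
sliced average variance estimation [SAVE; Cook and Weisberg (1991)],
directional regression [DR; Li and Wang (2007)] and principal fitted
components [PFC; Cook (2007)]. Like principal component analysis (PCA), each
targets the $d$ leading eigenvectors $V_0\in\R^{p\times d}$ of a problem
$Mv=\lambda Nv$, normalized by $V_0^TNV_0=I_d$ [Li (2007); Chen, Zou and Cook
(2010)]. The relevant predictors correspond to the nonzero rows of $V_0$. We
write $S$ for the set of these rows, $q=|S|$, and $\beta$ for the smallest of
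their Euclidean norms.

Chen, Zou and Cook (2010) introduced coordinate-independent sparse estimation
(CISE). Given sample versions $M_n,N_n$, it minimizes
\begin{equation}\label{cise}
-\tr(V^TM_nV)+\sum_{j=1}^p\theta_j\|v_j\|
\qquad\text{over }V^TN_nV=I_d,
\end{equation}
where $v_j$ is the $j$th row of $V$. Their Theorems 2 and 3 give the
\emph{exact oracle property} for the five methods. That is, for fixed $p$ and
suitable weights, some local minimizer discards the irrelevant predictors and
is asymptotically equivalent to the unpenalized estimator computed from the
relevant ones. Their discussion leaves the case $p>n$ open.

Much has since been learned about that case. Qian, Ding and Cook (2019)
proved selection consistency for versions of SIR, PFC and SAVE with $p$ growing
exponentially. Jin and Luo (2024) treated higher-order inverse regression
without the nearly sparse covariance matrices that this version of SAVE needs.
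Estimation rates were found by Tan, Shi and Yu (2020) for SIR, and by Tan et
al.\ (2018) and Gao and Ma (2023) for generalized eigenvalue problems. Lei and
Vu (2015) proved selection consistency for PCA under a bound on the correlation
between relevant and irrelevant predictors.

Optimal conditions for exact selection are known in special models. Amini and
Wainwright (2009) and Neykov, Lin and Liu (2016) found the sample size
$q\log(p-q)$ for spiked covariance models and Gaussian single-index models with
coefficients of equal magnitude. The closest result to ours is that of Laha and
Mukherjee (2023) on canonical correlation. They showed that $\beta$ must be at
least of order $\{\log(p-q)/n\}^{1/2}$, and attained this order for
sub-Gaussian data with sufficiently sparse precision matrices.

We show that, for fixed $d$, the order $(\log p/n)^{1/2}$ suffices for all five
methods under an eigengap and the four moments used in the fixed-$p$ theory.
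There is no separate condition on $q$, and the eigenvalues after the $d$th need
not vanish or be equal. We know of no earlier result of this kind for these
methods. There are two obstacles. When $q$ exceeds $\sqrt n$, a coordinate of a
sample eigenvector can have a bias of order $q/n$, larger than the signals to
be detected. Moreover, comparing supports that differ in $k$ places calls for
error probabilities of order $p^{-k}$, and heavy-tailed averages do not provide
them.

Bias can be reduced by expansions whose factors are estimated from independent
subsamples; see Koltchinskii and Li (2023) and the references there. Chang and
Kuchibhotla (2026) obtained asymptotically normal debiased estimators under
four moments in dimension $m$ with $m\log^2n=o(n)$. A normal limit, however,
does not give exponentially small error probabilities. For means, such
probabilities are given by the median-of-means estimators of Devroye et al.\
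(2016) and Lugosi and Mendelson (2019). We build on their arguments. The new
step is a recursion that removes the bias of every order and keeps
sub-Gaussian tails at each stage.

Section~\ref{s21} turns the eigenvalue problem into a family of linear systems.
Section~\ref{s22} gives the recursion that solves them, and Section~\ref{s23}
the selection rule. The oracle property is stated in Section~\ref{s24}, and
tuning is treated in Section~\ref{s25}. Section~\ref{s3} contains lower bounds
and an example in which \eqref{cise} fails. Section~\ref{s4} discusses
limitations. Proofs are in the Appendix.

\section{Theory and methodology}

We write $\|\cdot\|$ for the Euclidean and operator norms, and
$D(V,V')=\|P_V-P_{V'}\|$, where $P_V$ is the orthogonal projection onto the
span of $V$. The norm
$\|X\|_{\psi_2}=\inf\{t>0:E\exp(X^2/t^2)\leq2\}$ satisfies
$\Pr(|X|>t)\leq2\exp(-t^2/\|X\|_{\psi_2}^2)$. Throughout, $p\geq2$ and
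$\Sigma=\var(x)$.

\subsection{Motivation: From eigenvectors to linear systems}\label{s21}

For a nonempty $A\subseteq\{1,\ldots,p\}$, let $(M_A,N_A)$ be the population
matrices of the method applied to the subvector $x_A$. Working with subvectors,
as in Yu, Dong and Zhu (2016), avoids the $p\times p$ inverse in the kernels of
SAVE and DR. Let $\lambda_1(A)\geq\lambda_2(A)\geq\cdots$ be the eigenvalues,
with $\lambda_k(A)=0$ for $k>|A|$. When $|A|\geq d$, let $V_A$ contain $d$
leading $N_A$-orthonormal eigenvectors and put $\Pi_A=V_AV_A^T$. This matrix is
unchanged by rotations of the basis and has the same zero rows as $V_A$.

The five methods share the following structure, as Proposition~\ref{p2} will
show. There is a known symmetric matrix $W_A$, a function of a fixed number $r$
of independent observations, such that
\begin{equation}\label{lin}
L_A:=EW_A=\begin{pmatrix}N_A&B_A^T\\ B_A&F_A\end{pmatrix},
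\qquad M_A=B_A^TF_A^{-1}B_A .
\end{equation}
For any matrix $X$ partitioned in this way and $z\in\mathbb C$, let $X(z)$ be
$X$ with its upper left block multiplied by $z$. The upper left block of
$L_A(z)^{-1}$ is $(zN_A-M_A)^{-1}$. This equals
$\sum_ku_ku_k^T/\{z-\lambda_k(A)\}$, where the $u_k$ are all the
$N_A$-orthonormal eigenvectors. If a counterclockwise contour $\mathcal C$
encloses just the $d$ leading eigenvalues, Cauchy's formula therefore gives
\begin{equation}\label{contour}
a^T\Pi_Ab=\frac1{2\pi\mathrm i}\oint_{\mathcal C}
\binom a0^{T}L_A(z)^{-1}\binom b0\,dz .
\end{equation}
It is thus enough to estimate a linear functional of the solution of a linear
system whose matrix is an expectation.

\subsection{A recursive median of means}\label{s22}

After preconditioning, such a system reads $\eta=g+G\eta$ with $\|G\|$ small.

\begin{pro}\label{p1}
There are absolute constants $c_0\in(0,1/2]$ and $C_0$ with the following
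property. Let $G_1,\ldots,G_n$, $n\geq3$, be i.i.d.\ real $m\times m$ matrices
with mean $G$. Suppose that $\|G\|\leq c_0$ and that
$\var(a^TG_1b)\leq\sigma^2$ for all unit vectors $a,b$, where $\sigma\geq1$ is
known. Let $g$ be a known vector with $\|g\|\leq1$, and put
$\eta=(I-G)^{-1}g$. If $n\geq C_0\sigma^2m\log n$, the statistic $\phi$
constructed below satisfies
\[
\|\phi(w)-w^T\eta\|_{\psi_2}\leq C_0\sigma n^{-1/2}
\qquad\text{for every unit vector }w.
\]
\end{pro}

The function $\phi$ is not linear in $w$. It is obtained by repeating one
update. Suppose that we have a function $\phi$, a number $\rho$ that bounds its
$\psi_2$ error at each fixed unit vector, and a fresh batch of $n'$ matrices.
Let $\Lambda$ be a large absolute constant and
$K_*=\lfloor n'/(\Lambda\sigma^2)\rfloor$. For a unit vector $w$ and each
$K=1,\ldots,K_*$, do the following.
\begin{enumerate}
\item[(a)] Form $K$ blocks of $\lfloor n'/K\rfloor$ matrices from the batch.
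Let $Y_1,\ldots,Y_K$ be the block averages of the vectors $G_j^Tw$.
\item[(b)] Let $\mathcal E$ be the span of the $Y_i$, and let $\mathcal N$ be a
$1/2$-net of its unit sphere with at most $5^K$ points. Choose
$\hat\eta\in\mathcal E$ to minimize
$\max_{e\in\mathcal N}|\phi(e)-e^T\hat\eta|$.
\item[(c)] Let $\mathcal I_K$ be the closed interval with center
$w^Tg+\operatorname{median}_iY_i^T\hat\eta$ and half-length $h\sqrt K$, where
\[
h=256\sigma/\sqrt{n'}+8\rho\,(c_0+128/\sqrt\Lambda).
\]
\end{enumerate}
Put $\mathcal I_{K_*+1}=[-2,2]$. The updated value $\phi^+(w)$ is the midpoint
of $\mathcal I_K\cap\cdots\cap\mathcal I_{K_*+1}$, for the smallest $K$ that
makes this set nonempty. This way of combining confidence levels is taken from
Devroye et al.\ (2016).

We start from $\phi(w)=w^Tg$ and $\rho=2$, and make $T=\lceil\log n\rceil$
updates on disjoint batches of sizes $n_T,\ldots,n_1$, in that order, where
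\[
n_j=\lfloor(n/2)(2^{-j}+T^{-1})\rfloor .
\]
After each update, $\rho$ is replaced by $\rho/4+C_2\sigma/\sqrt{n'}$, with an
absolute constant $C_2$ given in the proof.

Step (b) is what keeps the error free of $m$. To reach confidence
$1-e^{-cK}$ in one direction, the update needs $\eta$ only on a subspace of
dimension at most $K$ that is independent of $\phi$. On that subspace the old
error is of order $\rho\sqrt K$.

\subsection{Algorithm}\label{s23}

Fix $\alpha\in(0,1/2]$ and tuning constants $\kappa,c_*,\sigma,\tau$. Put
\[
\ell=\log(p/\alpha),\qquad s=\min\{p,\lfloor c_*n/\ell\rfloor\},\qquad
\tau_k=\tau\{(k\ell+d)/n\}^{1/2}.
\]
Split the data into two halves. Each gives $\bar n=\lfloor n/(2r)\rfloor$
independent copies of every $W_A$.

\emph{Step 1: Pilot estimates.} Let $m$ be the order of $W_A$. The
\emph{pilot at level $t$} uses $K=\lceil32(3m+t)\rceil$ blocks of
$\lfloor\bar n/K\rfloor$ copies from the first half. For each $a$ in a
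$1/4$-net of the unit sphere with at most $9^m$ points, take the median of the
block averages of $a^TW_Aa$. The pilot is a symmetric matrix whose quadratic
form has the smallest maximal deviation from these medians.

For $|A|\leq2s$, let $\tilde L_A$ be the pilot at level $6s\ell$. Through
\eqref{lin} it defines an eigenvalue problem with eigenvalues
$\tilde\lambda_k(A)$. For $|A|\geq d$, let $U_A$ be an orthonormal basis of the
span of its $d$ leading eigenvectors. Let $\mathcal C_A$ be the boundary of the
rectangle
\[
\tilde\lambda_d(A)-1/(2\kappa)\leq\operatorname{Re}z\leq\kappa^4+1,
\qquad|\operatorname{Im}z|\leq1 .
\]

\emph{Step 2: Bilinear forms.} Let $W_{A,j}$ be the copies from the second
half. For unit vectors $a,b\in\R^A$ and $z\in\mathcal C_A$, put
\[
G_j(z)=I-\tilde L_A(z)^{-1}W_{A,j}(z),\qquad
g_z=\tilde L_A(z)^{-1}\binom b0 .
\]
Identify $\mathbb C^m$ with $\R^{2m}$. Let $\phi_z$ be the statistic of
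Proposition~\ref{p1} for these matrices and the vector $g_z/\|g_z\|$. Let $w_z$
be the unit vector that represents the real linear functional
$\eta\mapsto\operatorname{Re}\{-\mathrm i\dot z\,(a^T,0)\eta\}$, where $\dot z$
is the counterclockwise unit tangent. In view of \eqref{contour}, we estimate
$a^T\Pi_Ab$ by
\[
\widehat\Pi_A(a,b)=\frac1{2\pi}\int_{\mathcal C_A}\|g_z\|\,\phi_z(w_z)\,|dz| .
\]

\emph{Step 3: Selection.} For disjoint sets $A$ and $J$, define
\[
Z(A,J)=\max_{a,e}\,|\widehat\Pi_{A\cup J}(a,U_{A\cup J}\,e)| .
\]
Here $a$ and $e$ range over fixed $1/4$-nets of the unit spheres of $\R^J$ and
$\R^d$, of sizes at most $9^{|J|}$ and $9^d$, and $a$ is padded with zeros.
This statistic tests a coordinate hypothesis in the sense of Cook (2004),
namely that the rows $J$ of $V_{A\cup J}$ vanish. Call $A$ \emph{complete} if
$d\leq|A|\leq s$ and
\[
Z(A,J)\leq\tau_{|J|}\qquad
\text{for all $J$ disjoint from $A$ with }1\leq|J|\leq s .
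\]
Let $\widehat S$ be a complete set of smallest size, or $\{1,\ldots,d\}$ if
there is none.

\emph{Step 4: Refitting.} Let $\widetilde V$ be the ordinary unpenalized
estimator computed from all $n$ observations of $(x_{\widehat S},y)$, padded
with zero rows. It is a global minimizer of \eqref{cise} with $\theta_j=0$ on
$\widehat S$ and $\theta_j=\infty$ elsewhere, the kernel being formed from
$x_{\widehat S}$. Let $\check V$ be the analogous estimator obtained from the
pilot for $\widehat S$ at level $\log(1/\alpha)$.

\subsection{Oracle property}\label{s24}

The following assumptions involve a single constant $\kappa\geq1$. We write
$V_{0,A}$ for the rows of $V_0$ indexed by $A$.

\begin{assumption}\label{a1}
For every $A\supseteq S$, we have
$\lambda_d(A)-\lambda_{d+1}(A)\geq1/\kappa$, and $V_{0,A}$ is an
$N_A$-orthonormal basis of the span of the $d$ leading eigenvectors of
$(M_A,N_A)$.
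\end{assumption}

\begin{assumption}\label{a2}
For every $A$, representation \eqref{lin} holds with $r\leq\kappa$ and with
$W_A$ of order at most $\kappa|A|$. The eigenvalues of $N_A$ and $F_A$ are at
least $1/\kappa$, and $E(a^TW_Ab)^2\leq\kappa^2$ for all unit vectors $a,b$.
\end{assumption}

Let $\dot V$ be the oracle estimator, that is, the ordinary estimator computed
from $(x_S,y)$ and padded with zero rows.

\begin{theorem}\label{t1}
There are positive constants $c_*,\sigma,\tau,C_*$, depending only on $\kappa$,
with the following property. If Assumptions~\ref{a1} and~\ref{a2} hold and
\begin{equation}\label{signal}
n\beta^2\geq C_*\,d\log(p/\alpha),
\end{equation}
then:
\begin{enumerate}
\item[(i)] with probability at least $1-\alpha$, $\widehat S=S$ and hence
$\widetilde V=\dot V$;
\item[(ii)] with probability at least $1-2\alpha$,
$D(\check V,V_0)\leq C_*[\{q+\log(1/\alpha)\}/n]^{1/2}$.
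\end{enumerate}
\end{theorem}

Neither $q$ nor $\beta$ is used by the procedure. As in Laha and Mukherjee
(2023), the signal condition itself limits the sparsity, because
$q\beta^2\leq\kappa d$. When the nonzero rows have comparable norms,
\eqref{signal} asks only that $n$ exceed a constant multiple of
$q\log(p/\alpha)$. Part (ii) gives a rate with no factor $\log p$. It is useful
because ordinary sample moments, and with them $\dot V$, may be inaccurate when
$q$ is large and the tails are heavy.

The assumptions follow from conditions on the full $p$-dimensional problem.

\begin{pro}\label{p2}
Consider PCA, PFC, SIR, SAVE or DR, and suppose that, for some $\kappa_0\geq1$:
\begin{enumerate}
\item[(a)] $\lambda_{\min}(\Sigma)\geq1/\kappa_0$ and
$E|a^T(x-Ex)|^4\leq\kappa_0$ for all unit vectors $a$;
\item[(b)] for SIR, SAVE and DR, the slices are nonrandom and each has
probability at least $1/\kappa_0$; for PFC, the vector $f(y)$ of basis
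functions has dimension at most $\kappa_0$ and satisfies (a) in place of $x$;
\item[(c)] the eigenvalues of $(M,N)$ satisfy
$\lambda_d-\lambda_{d+1}\geq1/\kappa_0$;
\item[(d)] for SAVE and DR, $d=\dim\mathcal S_{y|x}$, and, given the projection
of $x$ onto $\mathcal S_{y|x}$, the mean of $x$ is linear and its variance is
constant.
\end{enumerate}
Then Assumptions~\ref{a1} and~\ref{a2} hold with $\kappa$ depending only on
$\kappa_0$. If also $\lambda_{d+1}=0$, then every $M_A$ has rank at most $d$.
\end{pro}

Chen, Zou and Cook (2010) use the same condition (d), and fixed slices, for
SAVE and DR. Theorem~\ref{t1} and Proposition~\ref{p2} immediately give the
following high-dimensional counterpart of their Theorem 3.

\begin{theorem}\label{t2}
Let $p,q,d$ and the distribution vary with $n$, subject to the conditions of
Proposition~\ref{p2} with $\kappa_0$ fixed. There is $C=C(\kappa_0)$ such that,
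if $\alpha=\alpha_n\to0$ and $n\beta^2\geq Cd\log(p/\alpha_n)$, then
\[
\Pr(\widehat S=S\text{ and }\widetilde V=\dot V)\to1
\]
for each of PCA, PFC, SIR, SAVE and DR. In particular, any limit law of a
function of $\dot V$ holds also for $\widetilde V$. When $p\to\infty$, one may
take $\alpha_n=1/p$, and the condition becomes $n\beta^2\geq2Cd\log p$.
\end{theorem}

\subsection{Choice of tuning parameters}\label{s25}

The constants $c_*,\sigma,\tau$ are functions of $\kappa$, and any upper bound
on $\kappa$ can be used. For a fixed distribution no bound is needed. Take
$\alpha_n=1/n$, and let $\kappa_n\to\infty$ so slowly that
$C_*(\kappa_n)\leq\sqrt n$ for large $n$. The assumptions and \eqref{signal}
then hold eventually, which recovers the fixed-$p$ oracle property.

In sufficient dimension reduction one normally has $\lambda_{d+1}=0$, and then
$d$ need not be known either. The pilots do not depend on $d$, so we may define
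\[
\hat d=\max_{|A|\leq2s}\#\{k:\tilde\lambda_k(A)>1/(2\kappa)\}.
\]

\begin{pro}\label{p3}
If every $M_A$ has rank at most $d$, then Theorems~\ref{t1} and~\ref{t2} remain
true when the algorithm uses $\hat d$ in place of $d$.
\end{pro}

\section{Sharpness}\label{s3}

The next result applies to every selection rule. Its first part is the usual
Fano argument [compare Laha and Mukherjee (2023)], arranged to cover the five
methods.

\begin{theorem}\label{t3}
\textup{(i)} Let $d<q<p$ and $0<\beta\leq q^{-1/2}$. For each of the five
methods there is a family of distributions with Gaussian predictors and these
values of $d,q,\beta$, satisfying the conditions of Proposition~\ref{p2} with
$\kappa_0$ depending only on $d$, over which every rule $\widehat S$ has
\[
\max\Pr(\widehat S\neq S)\geq1-\frac{n\beta^2+\log2}{\log(p-q+1)} .
\]

\textup{(ii)} Consider PCA with $d=1$, $q=2$ and $p\geq3$. Replace the exponent
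$4$ in Proposition~\ref{p2}(a) by $\gamma\in(2,4)$. There are two distributions
satisfying the modified conditions, with $n\beta^2\geq cn^{4/\gamma-1}$, such
that every rule errs with probability at least $3/8$ under one of them. Here
$\kappa_0$ and $c>0$ are absolute constants.
\end{theorem}

For fixed $d$, $d<q\leq p/2$ and $p\to\infty$, Theorems~\ref{t2}
and~\ref{t3}(i) place the threshold for the oracle property at
$\beta\asymp(\log p/n)^{1/2}$. Part (ii), with $p=n$, shows that
Theorem~\ref{t2} is false with fewer than four moments.

The original estimator does not reach this threshold. The difficulty appears
already with light tails, equal loadings and $p<n$. In the next theorem $d=1$,
$\Sigma_n$ is the sample covariance matrix and $\hat v$ is its leading unit
eigenvector. Call finite nonnegative weights \emph{monotone} if
$|\hat v_j|\leq|\hat v_k|$ implies $\theta_j\geq\theta_k$. Equal weights are
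monotone. So are the weights proportional to a negative power of $|\hat v_j|$
that Chen, Zou and Cook (2010) recommend, however they are tuned.

\begin{theorem}\label{t4}
Let $q/n^{2/3}\to\infty$, $(q\log n)/n\to0$, $p=q+1$ and
$u=q^{-1/2}(1,\ldots,1,0)^T$. There are uniformly sub-Gaussian predictors with
$\Sigma=I+uu^T$ such that Theorem~\ref{t2} applies to PCA, while with
probability tending to one:
\begin{enumerate}
\item[(i)] for all monotone weights, no local minimizer $v$ of \eqref{cise} has
both support $S$ and $D(v,\dot V)\leq\frac15(q/n)^{1/2}$;
\item[(ii)] $S$ does not maximize the largest eigenvalue among the $q\times q$
principal submatrices of $\Sigma_n$.
\end{enumerate}
\end{theorem}

By (ii), an exhaustive search with the sample trace criterion also fails. The
gain in Theorem~\ref{t1} depends on the removal of bias.

\section{Discussion}\label{s4}

Our results settle, up to constants and for fixed $d$, how strong the signal
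must be for the oracle property to be attainable. They do not supply a
practical algorithm, since both the recursion and the selection step enumerate
exponentially large sets. A polynomial-time rule for the whole range is
unlikely, in view of the planted clique reductions for sparse PCA with
$q\gg\sqrt n$ [Wang, Berthet and Samworth (2016)]. We do not know whether one
exists under four moments and \eqref{signal} when $q^2\log p=o(n)$.

We have not optimized the dependence on the eigengap or the condition number,
and we do not claim that the factor $d$ in \eqref{signal} is sharp when $d$
grows.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use standard facts on nets [Vershynin (2018), Chapter 4]. The unit sphere of
$\R^m$ has an $\epsilon$-net with at most $(1+2/\epsilon)^m$ points. The norm of
a vector is at most twice its largest absolute inner product with a $1/2$-net.
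The norm of a matrix $X$ is at most $2\max|a^TXb|$ over two $1/4$-nets, and one
may take $a=b$ if $X$ is symmetric.

All choices in Section 2 are made by fixed Borel rules. A net in a random
subspace is the image of a fixed net under the Gram--Schmidt basis, convex
minimizations return the minimizer of least Euclidean norm, and undefined
quantities are set to zero. Thus $\phi$ is a bounded Borel function of $w$, $g$
and the data.

The first lemma is the uniform median-of-means bound of Lugosi and Mendelson
(2019). We include the proof to fix the constants.

\begin{lemma}\label{l1}
Let $\xi_1,\ldots,\xi_K\in\R^m$ be i.i.d.\ and centered, with covariance matrix
at most $vI$, $v>0$. Put $R=64\{v(1+m/K)\}^{1/2}$. With probability at least
$1-e^{-K/32}$, simultaneously for all $u\in\R^m$, fewer than $K/4$ indices
satisfy $|\xi_i^Tu|>R\|u\|$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\min\{1,(2|t|/R-1)_+\}$ and
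$X=\sup_{\|u\|=1}K^{-1}\sum_i\chi(\xi_i^Tu)$. The function $\chi$ is
$(2/R)$-Lipschitz and lies between the indicators of $|t|\geq R$ and $|t|>R/2$.
Chebyshev's inequality gives $E\chi(\xi_i^Tu)\leq4v/R^2$. For independent signs
$\epsilon_i$, the contraction principle states that
\[
E\sup_{\|u\|=1}\sum_i\epsilon_i\chi(\xi_i^Tu)
\leq\frac2R\,E\sup_{\|u\|=1}\sum_i\epsilon_i\xi_i^Tu
\]
[Boucheron, Lugosi and Massart (2013), Chapter 11]. By symmetrization,
\[
EX\leq\frac{4v}{R^2}+\frac4R\,E\Bigl\|\frac1K\sum_i\epsilon_i\xi_i\Bigr\|
\leq\frac{4v}{R^2}+\frac4R\sqrt{\frac{vm}K}
\leq\frac1{1024}+\frac1{16}<\frac18 .
\]
Changing one $\xi_i$ changes $X$ by at most $1/K$. The bounded differences
inequality gives $\Pr(X\geq1/4)\leq e^{-K/32}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Note that $\|\eta\|\leq2$. We first analyze one update. Assume that
$n'\geq\Lambda\sigma^2m$, that $\phi$ is independent of the batch, and that
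$\|\phi(e)-e^T\eta\|_{\psi_2}\leq\rho$ for every unit vector $e$.

Fix $w$ and $K\leq K_*$. Put $\mu=G^Tw$ and $\xi_i=Y_i-\mu$. Then
$\|\mu\|\leq c_0$, and the $\xi_i$ are i.i.d.\ and centered with covariance
matrix at most $vI$, where $v=2\sigma^2K/n'$. Let $\eta_{\mathcal E}$ be the
orthogonal projection of $\eta$ onto $\mathcal E$, and let
$\Delta=\hat\eta-\eta_{\mathcal E}$. Since $Y_i\in\mathcal E$ and
$w^T\eta=w^Tg+\mu^T\eta$,
\begin{equation}\label{dec}
w^Tg+Y_i^T\hat\eta-w^T\eta=\xi_i^T\eta+\mu^T\Delta+\xi_i^T\Delta .
\end{equation}

Conditionally on the batch, the net $\mathcal N$ is fixed. Hence
$\max_{e\in\mathcal N}|\phi(e)-e^T\eta|\leq2\rho\sqrt K$, except with
probability at most $2\cdot5^Ke^{-4K}\leq2e^{-K}$. We have
$e^T\eta=e^T\eta_{\mathcal E}$ for $e\in\mathcal N$. On this event the
minimizing property of $\hat\eta$ therefore gives
$\max_{e\in\mathcal N}|e^T\Delta|\leq4\rho\sqrt K$, and so
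\[
\|\Delta\|\leq8\rho\sqrt K .
\]
Now apply Lemma~\ref{l1} twice. The scalars $\xi_i^T\eta$ have variance at most
$4v$, so fewer than $K/4$ of them exceed $256\sigma\sqrt{K/n'}$ in absolute
value. For the vectors $\xi_i$ we have
\[
R=64\{2\sigma^2(K+m)/n'\}^{1/2}\leq128/\sqrt\Lambda ,
\]
so fewer than $K/4$ indices satisfy
$|\xi_i^T\Delta|>128\|\Delta\|/\sqrt\Lambda$. The dependence of $\Delta$ on the
batch does no harm, because the lemma is uniform in $u$. On the intersection of
the three events, \eqref{dec} is at most $h\sqrt K$ in absolute value for more
than half of the indices. Thus
\[
\Pr(w^T\eta\notin\mathcal I_K)\leq4e^{-K/32}.
\]

If $w^T\eta$ belongs to all of $\mathcal I_K,\ldots,\mathcal I_{K_*}$, then
$\phi^+(w)\in\mathcal I_K$, and its error is at most $2h\sqrt K$. The error
never exceeds $4$. With $h'=h+2/\sqrt{K_*}$, summing a geometric series gives
\[
\Pr\{|\phi^+(w)-w^T\eta|>2h'\sqrt K\}\leq132e^{-K/32}
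\qquad\text{for all integers }K\geq1 .
\]
Integrating this bound yields $\|\phi^+(w)-w^T\eta\|_{\psi_2}\leq C_1h'$, with a
numerical constant $C_1$ that does not depend on $c_0$ or $\Lambda$. Choose
$c_0\leq1/2$ and $\Lambda\geq1$ so that $8C_1(c_0+128/\sqrt\Lambda)\leq1/4$.
Since $K_*\geq n'/(2\Lambda\sigma^2)$, we obtain
\begin{equation}\label{rec}
\|\phi^+(w)-w^T\eta\|_{\psi_2}\leq\rho/4+C_2\sigma/\sqrt{n'},
\qquad C_2=C_1(256+2\sqrt{2\Lambda}).
\end{equation}

It remains to iterate. The batch sizes sum to at most $n$. If
$C_0\geq8\Lambda$, then $n/(2T)\geq n/(4\log n)\geq\Lambda\sigma^2m+1$, so
\[
n_j\geq2^{-j-1}n+\Lambda\sigma^2m .
\]
The initial error is at most $\|G\eta\|\leq1$, so $\rho=2$ is a valid initial
bound. By \eqref{rec}, the final bound is at most
\[
2\cdot4^{-T}+\frac{C_2\sigma}{\sqrt n}\sum_{j\geq1}4^{1-j}2^{(j+1)/2}.
\]
Since $4^{-T}\leq1/n$, this is at most $C_0\sigma/\sqrt n$ for a large absolute
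constant $C_0$.
\end{proof}

In the next two lemmas and the proof of Theorem~\ref{t1},
Assumptions~\ref{a1} and~\ref{a2} are in force, and $C$ denotes constants that
depend only on $\kappa$.

\begin{lemma}\label{l2}
If $K=\lceil32(3m+t)\rceil\leq\bar n$, the pilot at level $t$ is within
$512\kappa(K/\bar n)^{1/2}$ of $L_A$ in operator norm, with probability at least
$1-e^{-t}$.
\end{lemma}

\begin{proof}
A block average of $a^TW_Aa$ has variance at most $2\kappa^2K/\bar n$. By
Lemma~\ref{l1} in dimension one, all the medians are within
$128\kappa(K/\bar n)^{1/2}$ of their targets $a^TL_Aa$, except with probability
at most $9^me^{-K/32}\leq e^{-t}$. The fit and the passage from the net to the
sphere each cost a factor of $2$.
\end{proof}

\begin{lemma}\label{l3}
There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ with the following property.
If $\tilde L_A$ is symmetric and
$\varepsilon:=\|\tilde L_A-L_A\|\leq\varepsilon_0$, then
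$|\tilde\lambda_k(A)-\lambda_k(A)|\leq1/(8\kappa)$ for all $k$. If also
$A\supseteq S$, then:
\begin{enumerate}
\item[(i)] \eqref{contour} holds with $\mathcal C=\mathcal C_A$, and for all
$z\in\mathcal C_A$,
\[
\|\tilde L_A(z)^{-1}\|\leq C,\qquad
\|I-\tilde L_A(z)^{-1}L_A(z)\|\leq c_0;
\]
\item[(ii)] $D(U_A,V_{0,A})\leq C\varepsilon$, and all singular values of
$V_{0,A}^TU_A$ are at least $1/(2\sqrt\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $A$ and mark quantities derived from $\tilde L$ with a tilde.
Assumption~\ref{a2} gives $\|L\|\leq\kappa$, so $\|M\|\leq\kappa^3$ and
$0\leq\lambda_k\leq\kappa^4$. If $\varepsilon\leq1/(2\kappa)$, the eigenvalues
of $\tilde N$ and $\tilde F$ are at least $1/(2\kappa)$, and
$\|\tilde M-M\|\leq C\varepsilon$. The Rayleigh quotients of the two problems
then differ by at most $C\varepsilon$. The Courant--Fischer formula proves the
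first claim.

Let $A\supseteq S$. By the eigengap, $\mathcal C_A$ encloses exactly the $d$
leading eigenvalues of each problem and stays at distance at least
$1/(4\kappa)$ from both spectra. Its length and the moduli of its points are at
most $C$. On $\mathcal C_A$, the resolvent $\mathcal R=(zN-M)^{-1}$ and its
counterpart $\tilde{\mathcal R}$ have norms at most $8\kappa^2$. Hence
\[
L(z)^{-1}=\begin{pmatrix}
\mathcal R&-\mathcal RB^TF^{-1}\\
-F^{-1}B\mathcal R&F^{-1}+F^{-1}B\mathcal RB^TF^{-1}\end{pmatrix}
\]
has norm at most $C$. Since $\|\tilde L(z)-L(z)\|\leq C\varepsilon$, (i) follows
for small $\varepsilon_0$.

The resolvent identity gives $\|\tilde{\mathcal R}-\mathcal R\|\leq
C\varepsilon$, and integration gives $\|\tilde\Pi-\Pi\|\leq C\varepsilon$. By
Assumption~\ref{a1}, $\Pi=VV^T$ with $V=V_{0,A}$. Since $\|N\|\leq\kappa$, we
have $\Pi\geq P_V/\kappa$. With $\Pi^+$ the Moore--Penrose inverse,
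\[
D(U,V)=\|(I-P_U)P_V\|=\|(I-P_U)(\Pi-\tilde\Pi)\Pi^+\|\leq C\varepsilon .
\]
Finally, $U^TVV^TU\geq\kappa^{-1}\{1-D(U,V)^2\}I_d\geq(4\kappa)^{-1}I_d$ for
small $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We choose $\sigma,c_*,\tau,C_*$ in this order. Note that
$e^\ell\geq\max(p,4)$. We have $q\beta^2\leq\tr(V_0^TV_0)\leq\kappa d$. If
$C_*\geq\kappa/c_*$, condition \eqref{signal} therefore gives
$1\leq d\leq q\leq s$. In particular $n\geq1/c_*$, so
$\bar n\geq\max\{3,n/(4\kappa)\}$ for small $c_*$.

\emph{The pilots.} For $|A|\leq2s$, Step 1 uses at most $Cs\ell\leq Cc_*n$
blocks. For small $c_*$, Lemma~\ref{l2} applies and its error bound is at most
$\varepsilon_0$. There are at most $(p+1)^{2s}\leq e^{4s\ell}$ such sets. Thus
the event
\[
\mathcal G=\{\|\tilde L_A-L_A\|\leq\varepsilon_0\text{ for all }|A|\leq2s\}
\]
has probability at least $1-e^{-2s\ell}\geq1-\alpha/2$. We condition on a first
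half of the data for which $\mathcal G$ holds.

\emph{The bilinear forms.} Let $A\supseteq S$, $|A|\leq2s$ and
$z\in\mathcal C_A$. The matrices $G_j(z)$ are i.i.d. By Lemma~\ref{l3}(i),
their mean $G(z)$ has norm at most $c_0$, and
\[
\{I-G(z)\}^{-1}g_z=L_A(z)^{-1}\binom b0,\qquad\|g_z\|\leq C .
\]
A real bilinear form of $G_j(z)$ in unit vectors is a constant plus the real
part of $u_1^*W_{A,j}(z)u_2$, for complex vectors $u_1,u_2$ of norm at most
$C$. Split these vectors into blocks and into real and imaginary parts.
Assumption~\ref{a2} then bounds the variance by a constant depending only on
$\kappa$, which we take as $\sigma^2\geq1$.

The real dimension is at most $4\kappa s$, and for $c_*\leq1$,
\[
s\log n\leq s\log p+s\log(n/s)\leq c_*n+\sqrt{sn}\leq2\sqrt{c_*}\,n .
\]
For small $c_*$, Proposition~\ref{p1} therefore applies to the $\bar n$ matrices
$G_j(z)$. The $\psi_2$ norm of an integral is at most the integral of the
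norms. Using \eqref{contour}, we get
\begin{equation}\label{sub}
\|\widehat\Pi_A(a,b)-a^TV_{0,A}V_{0,A}^Tb\|_{\psi_2}\leq C_3n^{-1/2}
\end{equation}
with $C_3=C_3(\kappa)$. This holds for all unit vectors $a,b$ determined by the
first half of the data. Set $\tau=3C_3$.

\emph{A union bound.} Only two kinds of pairs $(A,J)$ are needed:
\begin{enumerate}
\item[(I)] $A=S$, and $J$ is disjoint from $S$ with $1\leq|J|\leq s$;
\item[(II)] $A\neq S$, $d\leq|A|\leq q$, and $J=S\setminus A$.
\end{enumerate}
In both cases $1\leq|J|\leq s$, $A\cup J\supseteq S$ and $|A\cup J|\leq2s$. As
in Wainwright (2009), we count pairs by $k=|J|$. There are at most $p^k$ pairs
of kind (I). In kind (II) we have $|A\setminus S|\leq k$, so there are at most
$p^k(p+1)^k\leq p^{3k}$ pairs. Each $Z(A,J)$ involves at most $9^{k+d}$
estimates. By \eqref{sub}, the probability that any of them, for any pair, errs
by more than $\tau_{|J|}$ is at most
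\[
\sum_{k\geq1}2p^{3k}\,9^{k+d}\cdot2e^{-9(k\ell+d)}
\leq\sum_{k\geq1}e^{-3k\ell}\leq\alpha/2 .
\]
Suppose that none does.

\emph{Selection.} The estimates in $Z(A,J)$ have targets
$a^TV_{0,J}V_{0,A\cup J}^TU_{A\cup J}\,e$. For kind (I) these vanish, so $S$ is
complete. For kind (II), the net bound and Lemma~\ref{l3}(ii) give
\[
Z(A,J)\geq\|V_{0,J}\|/(4\sqrt\kappa)-\tau_k .
\]
The matrix $V_{0,J}$ has rank at most $\min(k,d)$ and has $k$ rows of norm at
least $\beta$. Since $k\ell+d\leq2\ell\max(k,d)$, condition \eqref{signal}
implies
\[
\|V_{0,J}\|^2\geq\frac{k\beta^2}{\min(k,d)}
\geq\frac{C_*\ell\max(k,d)}n\geq\frac{C_*}{2\tau^2}\,\tau_k^2 .
\]
If $C_*>128\kappa\tau^2$, then $Z(A,J)>\tau_k$, and $A$ is not complete. Thus
$S$ is the only complete set of size at most $q$. This proves (i).

For (ii), apply Lemma~\ref{l2} unconditionally to the fixed set $S$ at level
$\log(1/\alpha)\leq6s\ell$. With probability at least $1-\alpha$, the error of
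this pilot is at most $\varepsilon_0$ and at most
$C[\{q+\log(1/\alpha)\}/n]^{1/2}$. Intersect this event with
$\{\widehat S=S\}$ and use Lemma~\ref{l3}(ii), enlarging $C_*$ if necessary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Let $(x^{(i)},y^{(i)})$, $i\leq5$, be independent observations. Put
$\Sigma_A=\var(x_A)$ and
\[
Q_{ij}=\tfrac12(x_A^{(i)}-x_A^{(j)})(x_A^{(i)}-x_A^{(j)})^T,\qquad i\neq j .
\]
Then $EQ_{ij}=\Sigma_A$. By (a) and the Cauchy--Schwarz inequality,
$E(a^TQ_{ij}b)^2\leq4\kappa_0$ for unit vectors $a,b$.

For PCA, $N_A=I$ and $M_A=\Sigma_A$. Take $B_A=F_A=\Sigma_A$, and estimate both
by $Q_{12}$.

For PFC, $N_A=\Sigma_A$ and $M_A=\cov(x_A,f)\var(f)^{-1}\cov(f,x_A)$. Take for
$W_A$ the analogue of $Q_{12}$ for the stacked vector $(x_A^T,f(y)^T)^T$.

Let $\omega_1,\ldots,\omega_H$ be the slice probabilities, so that
$H\leq\kappa_0$. SIR is the case of PFC in which $f$ consists of the indicators
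of the first $H-1$ slices. With $a_H=0$,
\[
\var(a^Tf)=\min_c\sum_{h=1}^H\omega_h(a_h-c)^2\geq\|a\|^2/(\kappa_0H),
\]
which is the required bound on $F_A=\var(f)$.

For SAVE and DR, let $\iota_{ih}$ indicate that $y^{(i)}$ lies in slice $h$, and
define
\[
\Delta_{hl,A}=E(Q_{12}\mid\iota_{1h}=\iota_{2l}=1)-\Sigma_A .
\]
Both methods have $N_A=\Sigma_A$, and their kernels are, respectively,
\begin{equation}\label{kernels}
\sum_h\omega_h\Delta_{hh,A}\Sigma_A^{-1}\Delta_{hh,A}
\qquad\text{and}\qquad
4\sum_{h,l}\omega_h\omega_l\Delta_{hl,A}\Sigma_A^{-1}\Delta_{hl,A}.
\end{equation}
Form $B_A$ by stacking the blocks
\[
\omega_h\omega_l\Delta_{hl,A}=E\{\iota_{1h}\iota_{2l}(Q_{12}-Q_{34})\},
\]
using $h=l$ for SAVE and all pairs for DR. Let $F_A$ be block diagonal. Its
blocks are $\omega_h^3\Sigma_A=E(\iota_{1h}\iota_{2h}\iota_{3h}Q_{45})$ for SAVE
and $\omega_h\omega_l\Sigma_A/4=E(\iota_{1h}\iota_{2l}Q_{34})/4$ for DR. Then
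\eqref{lin} holds, with $W_A$ made of the matrices inside the expectations. In
all five cases the number of blocks and the second moments of their bilinear
forms are bounded in terms of $\kappa_0$. This proves Assumption~\ref{a2}.

We claim next that $M_A$ and $N_A$ are principal submatrices of $M$ and $N$
whenever $A\supseteq S$. For PCA, PFC and SIR this holds for every $A$. For SAVE
and DR, write $x-Ex=x'+x''$, where $x'$ is the conditional mean of $x-Ex$ given
the projection of $x$ onto $\mathcal S_{y|x}$. By (d),
$x'\in\Sigma\mathcal S_{y|x}$. Given that projection and $y$, the residual $x''$
has mean zero and constant variance. The terms involving $x''$ therefore cancel
in the full matrices $\Delta_{hl}$, whose columns must lie in
$\Sigma\mathcal S_{y|x}$. Since $\lambda_d>0$, \eqref{kernels} shows that $V_0$
spans $\mathcal S_{y|x}$. Thus
\begin{equation}\label{factor}
\Delta_{hl,A}=(\Sigma V_0)_A\,\Gamma_{hl}\,(\Sigma V_0)_A^T
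\end{equation}
for symmetric $d\times d$ matrices $\Gamma_{hl}$ that do not depend on $A$. If
$A\supseteq S$, then $(\Sigma V_0)_A=\Sigma_AV_{0,A}$, and so
\[
\Delta_{hl,A}\Sigma_A^{-1}\Delta_{hl,A}
=(\Sigma V_0)_A\,\Gamma_{hl}^2\,(\Sigma V_0)_A^T .
\]
The claim follows.

For $A\supseteq S$, restrict the eigenvector equations to the rows in $A$. The
columns of $V_{0,A}$ are then $N_A$-orthonormal eigenvectors of $(M_A,N_A)$ with
eigenvalues $\lambda_1,\ldots,\lambda_d$. The Courant--Fischer formula gives
$\lambda_{d+1}(A)\leq\lambda_{d+1}$. This proves Assumption~\ref{a1}. The
statement on ranks follows from the submatrix property for PCA, PFC and SIR,
and from \eqref{kernels} and \eqref{factor} for SAVE and DR.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
On the event $\mathcal G$, Lemma~\ref{l3} gives
$\tilde\lambda_{d+1}(A)\leq1/(8\kappa)$ for all $|A|\leq2s$, and
$\tilde\lambda_d(S)\geq7/(8\kappa)$. Hence $\hat d=d$ on $\mathcal G$, and the
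proof of Theorem~\ref{t1} is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Let $e_1,\ldots,e_p$ be the standard basis and
$u=(q-d)^{-1/2}(e_d+\cdots+e_{q-1})$. For $j=q,\ldots,p$, put
\[
u_j=(1-\beta^2)^{1/2}u+\beta e_j,\qquad V=V^{(j)}=(e_1,\ldots,e_{d-1},u_j).
\]
These matrices have orthonormal columns, distinct supports of size $q$, and
smallest nonzero row norm $\beta$.

For PCA take $x\sim N(0,I+VV^T)$. The eigengap is $1$. The Kullback--Leibler
divergence between two such laws is $\{1-(1-\beta^2)^2\}/4\leq\beta^2$.

For the other methods, take independent $x\sim N(0,I_p)$ and
$\epsilon\sim N(0,I_d)$. Let $y$ be a numerical label for the sign vector
$\varsigma$ of $V^Tx+\epsilon$. Its $2^d$ equally likely values are the slices,
and PFC uses all but one of their indicators. Then
$E(x|y)=V\varsigma/\sqrt\pi$ and $\var(x|y)=I-VV^T/\pi$. The kernel is
$VV^T/\pi$ for SIR and PFC, and $VV^T/\pi^2$ for SAVE. By \eqref{kernels}, the
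kernel of DR has the same span and is at least $2^{2-d}VV^T/\pi^2$. The central
subspace is the span of $V$, and the conditions of Proposition~\ref{p2} hold.
The divergence between two laws of $(x,y)$ is at most that between the laws of
$(x,V^Tx+\epsilon)$, which is $\|u_j-u_k\|^2/2=\beta^2$.

In both cases Fano's inequality for $p-q+1$ hypotheses gives the bound.

(ii) Let $\varepsilon=1/(4n)$, $t=\varepsilon^{1-2/\gamma}$ and $j\in\{2,3\}$.
With probability $1-\varepsilon$, draw $x$ from
$N\{0,(I+e_1e_1^T)/(1-\varepsilon)\}$. Otherwise let
$x=\pm\varepsilon^{-1/\gamma}(e_1+e_j)$, with a fair sign. The moments of order
$\gamma$ in unit directions are bounded by an absolute constant, and
\[
\Sigma=I+e_1e_1^T+t(e_1+e_j)(e_1+e_j)^T .
\]
The eigengap is $(1+4t^2)^{1/2}\geq1$. The leading eigenvector is
$e_1\cos\vartheta+e_j\sin\vartheta$, where $\tan2\vartheta=2t$ and
$0<\vartheta<\pi/4$. Thus $S=\{1,j\}$ and $\beta=\sin\vartheta\geq t/3$, which
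gives the bound on $n\beta^2$. The two laws of the sample are at total
variation distance at most $n\varepsilon=1/4$. The two error probabilities of
any rule therefore sum to at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Let $\zeta$ be a fair sign, let $\varrho$ be uniform on $\{0,\sqrt2\}$, and let
$g\sim N(0,I-uu^T-e_pe_p^T)$, all independent. Define
\[
x=\sqrt2\,\zeta u+\varrho g+\zeta(\varrho^2-1)e_p .
\]
This vector is centered and uniformly sub-Gaussian, with $\Sigma=I+uu^T$. Since
$n\beta^2/\log p=n/(q\log p)\to\infty$, Theorem~\ref{t2} applies.

Put $\delta=q/n$. Then $\delta\to0$, and both $n^{-1/2}$ and $q^{-1/2}$ are
$o(\delta)$. Let $h=n^{-1}\sum_i\zeta_i\varrho_ig_i$. This vector is orthogonal
to $u$ and $e_p$. It is Gaussian given the $\varrho_i$, and
$\|h\|^2=\delta\{1+o_p(1)\}$. Using $(\varrho^2-1)\varrho=\varrho$ and
$(\varrho^2-1)^2=1$, we find, in Euclidean norm,
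\begin{equation}\label{columns}
\Sigma_nu=2u+\sqrt2h+O_p(n^{-1/2}),\qquad
\Sigma_ne_p=e_p+h+O_p(n^{-1/2}).
\end{equation}
The remainders include the effect of centering. For sub-Gaussian vectors,
$\|\Sigma_n-\Sigma\|=O_p(\sqrt\delta)$ [Vershynin (2018), Theorem 4.7.1]. For a
small symmetric matrix $X$, the leading unit eigenvector of $I+uu^T+X$ is
$u+(I-uu^T)Xu+O(\|X\|^2)$, up to sign. Apply this to $\Sigma_n$ and to its block
on $S$, and write $\dot v$ for $\dot V$. With suitable signs,
\[
\hat v=u+\sqrt2h+O_p(\delta),\qquad\dot v=u+\sqrt2h+O_p(\delta).
\]

The leading eigenvalue $\hat\lambda$ of $\Sigma_n$ tends to $2$ in probability.
By \eqref{columns},
\[
(\hat\lambda-1)\hat v_p=h^T\hat v+O_p(n^{-1/2})=\{\sqrt2+o_p(1)\}\delta .
\]
Let $v$ be any unit vector with $v_p=0$ and $D(v,\dot v)\leq\sqrt\delta/5$. For
large $n$ we may choose its sign so that $\|v-\dot v\|\leq\sqrt\delta/4$.
Uniformly over such $v$,
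\[
(\Sigma_nv)_p=h^Tv+O_p(n^{-1/2})\geq\{\sqrt2-1/4+o_p(1)\}\delta .
\]
Thus, with probability tending to one,
\begin{equation}\label{event}
\|\Sigma_n\|^2\leq8,\qquad\hat v_p\geq\delta>3q^{-1/2},\qquad
(\Sigma_nv)_p\geq\delta\quad\text{for all such }v .
\end{equation}
We work on this event.

(i) Suppose that such a $v$ has support $S$ and is a local minimizer. The right
derivative of the criterion along $(v+te_p)/(1+t^2)^{1/2}$ at $t=0$ is
nonnegative. Hence
\[
\theta_p\geq2(\Sigma_nv)_p\geq2\delta .
\]
On the unit sphere of $\R^S$ the penalty is linear near $v$. There is therefore
a Lagrange multiplier $\mu$ with
\[
-2(\Sigma_nv)_j+\theta_j\operatorname{sign}(v_j)+2\mu v_j=0,\qquad j\in S .
\]
The second-order condition makes $\mu I-\Sigma_n$ nonnegative definite on the
tangent space, so $\mu\geq0$. It follows that $\theta_j\leq2|(\Sigma_nv)_j|$ for
all $j\in S$. Since $\|\Sigma_nv\|^2+\|\hat v\|^2\leq9$, there is $j\in S$ for
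which both $|(\Sigma_nv)_j|$ and $|\hat v_j|$ are at most $3q^{-1/2}$. By
\eqref{event} and monotonicity,
$\theta_p\leq\theta_j\leq6q^{-1/2}<2\delta$, a contradiction.

(ii) Let $\dot\lambda\leq3$ be the largest eigenvalue of the block of
$\Sigma_n$ on $S$. Choose $j\in S$ with $\dot v_j^2\leq1/q$, and put
$w=\dot v-\dot v_je_j+(\delta/3)e_p$. This vector is supported on
$(S\setminus\{j\})\cup\{p\}$. The entries of $(\Sigma_n-\dot\lambda I)\dot v$ in
$S$ vanish, and $\Sigma_n-\dot\lambda I\geq-3I$. By \eqref{event},
\[
w^T(\Sigma_n-\dot\lambda I)w\geq\frac{2\delta^2}3
-3\Bigl(\frac{\delta^2}9+\frac1q\Bigr)=\frac{\delta^2}3-\frac3q>0 .
\]
So the block on $(S\setminus\{j\})\cup\{p\}$ has an eigenvalue larger than
$\dot\lambda$.
\end{proof}

\end{document}
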